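# Privacy Amplification in the Personalized Shuffle Model Is NP-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

In the shuffle model with personalized privacy, each user runs their own local randomizer, and the analyzer sees only the multiset of messages. A central privacy bound must hold whatever data the other users have. Existing analyses take this worst case one user at a time, and recent work tries to sharpen them by crediting each user with a larger clone probability. We ask how far any efficiently computable bound can be sharpened.

Firstly, we show that the true guarantee is NP-hard to approximate, even with binary data and any fixed local budget $\epsilon_0>0$. It is hard to tell whether shuffling reveals a given user's message or gives that user privacy loss $n^{-1/2+\gamma}$, and the exponent $1/2$ is optimal. For the central bound at $\delta=1/n$, it is hard to distinguish $\epsilon\ge\epsilon_0-\gamma$ from $\epsilon\le n^{-1+\gamma}$.

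Secondly, we locate the limit of efficient analysis. A polynomial-time form of the privacy blanket certifies any guarantee that survives keeping each other user with probability $e^{-\epsilon_0}$. Doing the same for any probability above $4/(3+\cosh\epsilon_0)$ is NP-hard. The two probabilities are within a factor of 8.

## 1 Introduction

The shuffle model [2] places a shuffler between the users and the analyzer. When all $n$ users run the same locally private randomizer, shuffling reduces the privacy loss by a factor of order $\sqrt n$ [3, 4, 5]. The standard explanation is that every other user, with probability about $e^{-\epsilon_0}$, sends a *clone* of the protected message.

With personalized privacy the randomizers differ [1, 6, 7], and it becomes unclear who can imitate whom. Liu, Liu, Xiong, Gu and Chen [1] argue that the usual clone probability is too pessimistic. They propose a larger one, obtained from a hypothesis test and minimized separately over each user's data. Their method is intended for arbitrary randomizers. This raises a question:

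> Given every user's randomizer explicitly, how close to the true guarantee can an efficiently computable bound be?

The difficulty lies in the *background*, meaning the data of the other users. Once the data are fixed, the privacy loss can be estimated in polynomial time. However, a user can be hidden through a long chain of intermediaries, and a background may break all such chains only if it solves a constraint satisfaction problem.

Firstly, we measure the confounding effect of a whole set of users by a hypothesis test. We construct a set whose confounding effect is governed by an electrical conductance, and the smallest conductance over all backgrounds encodes an NP-hard problem.

Secondly, we connect such sets in series and in parallel. This turns any constant-factor gap in conductance into the gap between no amplification and nearly full amplification.

Our main contributions are as follows.

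- **Inapproximability (Theorem 1).** It is NP-hard to approximate one user's guarantee within a factor $n^{1/2-\gamma}$. The trivial local bound achieves $O(\sqrt n)$ for randomized response, so this is optimal. The central bound is hard to approximate within $n^{1/3-\gamma}$ at constant $\delta$, and within $n^{1-\gamma}$ at $\delta=1/n$.
- **The best efficient bound (Theorem 2).** We grade an analysis by the fraction of the crowd it can make use of. The blanket attains $e^{-\epsilon_0}$ in polynomial time. No polynomial-time method attains more than $4/(3+\cosh\epsilon_0)<8e^{-\epsilon_0}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

These results concern general randomizers. We make no hardness claim for the special case of scalar Laplace or Gaussian noise.

## 2 Preliminaries

### 2.1 Central and Local Differential Privacy

A *protocol* has a finite data domain $\mathcal X$, a finite message alphabet, and randomizers $R_1,\dots,R_n$ given as tables of rational probabilities. User $i$ with data $x_i$ independently sends $Z_i\sim R_i(\cdot\mid x_i)$. The analyzer knows the tables and sees the histogram $S(x)=\sum_i\mathbf 1_{Z_i}$, where $\mathbf 1_z$ is the unit vector of symbol $z$.

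**Definition 1 (Local privacy).** $R_i$ is $\epsilon_i$-LDP if $R_i(z\mid x)\le e^{\epsilon_i}R_i(z\mid x')$ for all $z,x,x'$.

**Definition 2 (Privacy after shuffling).** Let $D_\epsilon(P\|Q)=\sum_h(P(h)-e^\epsilon Q(h))_+$. Let $H$ contain user $i$ and, independently, each other user with probability $\rho$. Let $S_H$ be the histogram of the users in $H$. Define
$$\delta_i^\rho(\epsilon)=\max_{x,x'}\ \mathbb E_H\,D_\epsilon\big(S_H(x)\,\|\,S_H(x')\big),$$
where $x,x'$ differ only at $i$. Write $\delta_i=\delta_i^1$.

The protocol is $(\epsilon,\delta)$-DP exactly when $\max_i\delta_i(\epsilon)\le\delta$. The quantity $\delta_i^\rho$ is the guarantee that remains when the users outside $H$ collude with the analyzer, as in robust shuffle privacy [13]. Adding independent messages is post-processing, so $\delta_i\le\delta_i^\rho$.

Throughout, all randomizers are $\epsilon_0$-LDP for a fixed $\epsilon_0>0$ with $e^{\epsilon_0}$ rational. We put
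$$\theta=e^{\epsilon_0},\qquad \kappa=\frac{3+\cosh\epsilon_0}{4}>1 .$$

### 2.2 Shuffle-based Privacy

For a common randomizer, the main tools are the blanket [4] and clones [5]. Su, Cheng and Wang [8] show that the blanket is optimal among decomposition arguments, and compute it efficiently. Takagi and Liew [9] give asymptotic upper and lower bounds in terms of shuffle indices. Koskela, Heikkilä and Honkela [10] illustrate the numerical difficulty of tight accounting. Erlingsson et al. [3] note that amplification fails if the choice of randomizer identifies the sender. Personalized bounds appear in [1, 6, 7]. Theorem 2 compares the blanket with all efficient methods in the personalized setting.

The closest complexity result is due to Murtagh and Vadhan [11]. They prove that optimal *composition* with heterogeneous budgets is #P-complete, but can be approximated arbitrarily well in polynomial time. Shuffling turns out to behave differently. Gaboardi, Nissim and Purser [12] prove inapproximability for general probabilistic circuits, which can evaluate a formula on the dataset. Here each user samples from an explicit table, and the only joint operation is the shuffle. We know of no earlier inapproximability result for shuffle accounting.

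### 2.3 Accountants and Games

**Definition 3 (Accountant).** An accountant is a randomized algorithm that takes a protocol, a user $i$, and rationals $e^\epsilon,\delta$. It runs in time polynomial in the input size and $1/\delta$.

- It is *sound* if it rejects with probability at least $2/3$ whenever $\delta_i(\epsilon)>\delta$.
- It is *$\rho$-complete* if it accepts with probability at least $2/3$ whenever $\delta_i^\rho(\epsilon)\le\delta/2$.

Thus $\rho$ plays the role of the clone probability. With a common randomizer, keeping a fraction $\rho$ of the users changes the standard bound on $\epsilon$ by a factor of about $\rho^{-1/2}$.

A *projection game* over $\mathcal X$ is a bipartite graph with sides $U_{\mathsf s},U_{\mathsf t}$, no isolated vertices, $N$ edges, and a map $\pi_{uv}:\mathcal X\to\mathcal X$ for each edge $uv$, where $u\in U_{\mathsf s}$. A labeling $x$ of the vertices satisfies $uv$ if $\pi_{uv}(x_u)=x_v$. The *value* is the largest fraction of edges that a labeling satisfies. We use three published results.

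- **Fact A** [16, 17]. For every $\beta>0$ there is a finite $\mathcal X$ for which it is NP-hard to distinguish value $1$ from value at most $\beta$.
- **Fact B** [16, 18]. For $|\mathcal X|=2$ there are constants $\alpha>\beta$ for which it is NP-hard to distinguish value at least $\alpha$ from value at most $\beta$.
- **Fact C** [15]. The permanent of a nonnegative rational matrix has a fully polynomial randomized approximation scheme.

Fact B restates the gap hardness of MAX-CUT. Join each edge of a graph to its two endpoints, and let its two labels be the two ways to cut it. If the best cut contains a fraction $y$ of the edges, this game has value $(1+y)/2$.

## 3 Privacy Analysis

We first define the confounding effect of a set of users and show how it composes. We then encode a game in this quantity and amplify the resulting gap. Finally we give the efficient bound and compare it with the hardness result.

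### 3.1 Confounding Effect of a Module

A *module* is a set of users with two distinguished symbols $\mathsf s,\mathsf t$, its *terminals*. The other symbols that its users can send are *inner*. Fix the users' data. Let $S$ be their histogram, $Y$ its restriction to the inner symbols, and $F=S(\mathsf t)$. Define the *confounding effect* and the *decoding error* by
$$p=1-d_{\rm TV}(S+\mathbf 1_{\mathsf s},\,S+\mathbf 1_{\mathsf t}),\qquad \eta=\min_\phi\Pr[\phi(Y)\ne F].$$

So $p$ is the least sum of the two error probabilities in testing whether one extra message was $\mathsf s$ or $\mathsf t$. This definition makes sense for any random integer vector $S$. Adding an independent vector to $S$ cannot decrease $p$. Changing the law of $S$ by $d$ in total variation changes $p$ by at most $2d$.

The idea of reading a testing error as a clone probability comes from [1]. For a test between two users' messages, that reading is not valid in general, since overlapping distributions need not be mixture components of one another. For the test above it is valid, by Mineka's coupling [19, 20].

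**Lemma 1 (Clones).** With probability $p$, the histogram $S$ can be generated as $S'+\mathbf 1_Z$, where $Z$ is uniform on $\{\mathsf s,\mathsf t\}$ and independent of $S'$.

*Proof.* Let $P$ be the law of $S$, and put $\nu(h)=\min\{P(h+\mathbf 1_{\mathsf s}),P(h+\mathbf 1_{\mathsf t})\}$. Then $\sum_h\nu(h)=p$, and $\frac12\nu(h-\mathbf 1_{\mathsf s})+\frac12\nu(h-\mathbf 1_{\mathsf t})\le P(h)$ for every $h$. Take $S'\sim\nu/p$. ∎

Consider modules with disjoint users and disjoint inner symbols. In *parallel*, they all share $\mathsf s$ and $\mathsf t$. In *series*, module $j\in\{1,\dots,L\}$ has terminals $z_{j-1},z_j$, where $z_0=\mathsf s$, $z_L=\mathsf t$, and $z_1,\dots,z_{L-1}$ are new inner symbols. A series has two useful properties.

- **(S1)** If module $j+1$ has $n_{j+1}$ users, the count at $z_j$ is $F_j+n_{j+1}-\|Y_{j+1}\|_1-F_{j+1}$. Hence the inner counts determine every $Y_j$ and every difference $F_L-F_j$.
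- **(S2)** The vectors $S+\mathbf 1_{\mathsf s}$ and $S+\mathbf 1_{\mathsf t}$ are the images of the tuples $(S_j+\mathbf 1_{z_{j-1}})_j$ and $(S_j+\mathbf 1_{z_j})_j$ under one map. The map adds the entries and subtracts $\sum_{0<j<L}\mathbf 1_{z_j}$.

**Lemma 2 (Composition).** Suppose each module has confounding effect at least $p_0>0$. Then $M$ modules in parallel have $1-p\le(Mp_0)^{-1/2}$, and three in series have $1-p\le3(1-p_0)$.

Suppose each module has decoding error at most $\eta_0$. Then $M$ modules in parallel have $\eta\le M\eta_0$, and three in series have $\eta\le3\eta_0^2$.

*Proof.* In parallel, apply Lemma 1 to each module. The number $C$ of clones stochastically dominates $\mathrm{Bin}(M,p_0)$. Reveal everything except the values of the clones. What remains is to distinguish $\mathrm{Bin}(C,\frac12)$ from its shift by one. Their distance is $2^{-C}\binom{C}{\lfloor C/2\rfloor}\le(C+1)^{-1/2}$. Now use $\mathbb E[1/(C+1)]\le1/(Mp_0)$ and Jensen's inequality. In series, use the triangle inequality along $S+\mathbf 1_{z_0},\dots,S+\mathbf 1_{z_3}$.

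For decoding in parallel, add the estimates. In series, (S1) converts each module's estimate into an estimate of $F_3$. These three estimates err independently, so their majority errs with probability at most $3\eta_0^2$. ∎

### 3.2 Quantifying the Confounding Effect of a Game

Fix $\rho\in(1/\kappa,1]$, and let $g(y)=y+(1-y)\kappa$, a decreasing function. Choose $\mathcal X$, constants $\alpha>\beta$ and $\rho'\in(0,\rho)$ such that distinguishing value at least $\alpha$ from value at most $\beta$ is NP-hard, and
$$\rho'g(\beta)>g(\alpha).\tag{1}$$
Fact A allows this with $\alpha=1$ and $\beta$ small. If $\rho=1$, Fact B allows it with $|\mathcal X|=2$.

#### 3.2.1 One Block

Given a game and integers $\Lambda\ge1$ and $m\ge\Lambda\theta$, we define a module called a *block*. Its inner symbols are the pairs $(uv,w)$, where $uv$ is an edge and $w\in\{0,1\}^{\mathcal X}$. Complementary halves of a set are a familiar device from set-cover reductions [23].

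Each vertex has a *group* of $m$ users. Put $a=\Lambda/(N2^{|\mathcal X|})$.

- A user of $u\in U_{\mathsf s}$ with data $x$ sends each incident symbol $(uv,w)$ with probability $\frac am\theta^{\,w(\pi_{uv}(x))}$. Otherwise the user sends $\mathsf s$.
- A user of $v\in U_{\mathsf t}$ with data $x$ sends each incident symbol $(uv,w)$ with probability $\frac am\theta^{\,1-w(x)}$. Otherwise the user sends $\mathsf t$.

A user of a vertex of degree $d$ sends an inner symbol with probability $\Lambda(1+\theta)d/(2Nm)\le\Lambda\theta/m$. This does not depend on $x$, so every randomizer is $\epsilon_0$-LDP.

Call a subset of the users *admissible* if it contains at least $\rho'm$ users of every group. Fix such a subset and its data. Let $A_z$ and $B_z$ be the numbers of messages $z$ from the $U_{\mathsf s}$ side and the $U_{\mathsf t}$ side, with means $\lambda_z$ and $\mu_z$. Define
$$h_z=\frac{\lambda_z\mu_z}{\lambda_z+\mu_z},\qquad V=\sum_{z\text{ inner}}h_z .$$
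This is the effective conductance between the terminals when $z$ is wired to $\mathsf s$ and $\mathsf t$ with conductances $\lambda_z$ and $\mu_z$. Put
$$V_0=\frac{\Lambda\theta}{1+\theta},\qquad V_-=V_0\,g(\alpha),\qquad V_+=\rho'V_0\,g(\beta).$$

**Lemma 3 (Conductance).** If the game has value at least $\alpha$, some data for the full block give $V\le V_-$. If it has value at most $\beta$, every admissible subset, with any data, has $V\ge V_+$.

*Proof.* First suppose that all users are present and hold the labels of their vertices under one labeling.

On a satisfied edge, $\{\lambda_z,\mu_z\}=\{a,a\theta\}$ for every $w$, so $h_z=a\theta/(1+\theta)$. On a violated edge, the two exponents are independent fair bits when $w$ is uniform. The average of $h_z$ is then
$$a\Big(\frac12\cdot\frac{\theta}{1+\theta}+\frac14\cdot\frac\theta2+\frac14\cdot\frac12\Big)=\kappa\,\frac{a\theta}{1+\theta}.$$
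So a labeling that satisfies a fraction $y$ of the edges gives $V=V_0g(y)$. This proves the first claim.

For the second claim, form a random labeling by taking the data of a uniformly random retained user in each group. The actual $\lambda_z$ and $\mu_z$ are at least $\rho'$ times their expectations under this labeling. The function $\lambda\mu/(\lambda+\mu)$ is increasing, concave and homogeneous of degree one. Jensen's inequality gives $V\ge\rho'V_0g(\beta)$. ∎

#### 3.2.2 A Chain of Blocks

By (1), the ratio $V_+/V_-$ is a constant greater than one. A long series makes the gap as large as we wish.

**Lemma 4 (Chain).** For every $Q>0$ there are constants $\Lambda,L,m_0$ and $p_0\in(0,1)$, independent of the game, such that for $m\ge m_0$ the series of $L$ blocks has these properties.

1. If the value is at least $\alpha$, some data give $\eta\le p_0/Q$.
2. If the value is at most $\beta$, every admissible subset, with any data, has $p\ge p_0$.

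*Proof.* Choose $\tau\in(0,1)$ so that $r=(1-\tau)V_+/V_->1$. This ratio does not depend on $\Lambda$. Let $\Phi$ be the standard normal distribution function. Since $\Phi(-\sigma/2)=e^{-(1+o(1))\sigma^2/8}$ as $\sigma\to\infty$, we can fix $\sigma$ with
$$3e^{-r\sigma^2/8}\le p_0/Q,\qquad\text{where } p_0=\Phi(-\sigma/2).$$
Set $\zeta=1/((1-\tau)V_+)$ and $L=\lfloor\sigma^2/\zeta\rfloor$. We will take $\Lambda$ large, and then $m_0$ large.

*Step 1: decoding.* Give every block the data from Lemma 3. In block $j$ we have $F_j=m|U_{\mathsf t}|-\sum_zB_z$. Estimate it from the inner counts by
$$\hat F_j=m|U_{\mathsf t}|-\sum_z\frac{\mu_z(A_z+B_z)}{\lambda_z+\mu_z}.
\qquad\text{Then}\qquad
\hat F_j-F_j=\sum_z\frac{\lambda_zB_z-\mu_zA_z}{\lambda_z+\mu_z}.$$
This error has mean zero. It is a sum of independent contributions of the users, each taking values in $[0,1]$ or in $[-1,0]$. Their second moments add up to $V\le V_-$.

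By (S1) we can compute $\frac1L\sum_j(\hat F_j+F_L-F_j)$. Round it to the nearest integer. The result is $F_L$ unless $|\sum_j(\hat F_j-F_j)|\ge L/2$. Bernstein's inequality gives
$$\eta\le2\exp\Big(-\frac{L}{8V_-+4/3}\Big).$$
As $\Lambda\to\infty$, this tends to $2e^{-r\sigma^2/8}$. Claim 1 follows for large $\Lambda$.

*Step 2: Poisson approximation.* Now take an admissible subset in a game of value at most $\beta$. Up to a constant vector, a block's histogram is
$$\sum_zA_z(\mathbf 1_z-\mathbf 1_{\mathsf s})+B_z(\mathbf 1_z-\mathbf 1_{\mathsf t}),\tag{2}$$
where $\mathsf s,\mathsf t$ are that block's terminals.

Replace each user's Bernoulli number of inner messages by a Poisson number with the same mean. This costs at most the square of that mean in total variation. Each mean is at most $\Lambda\theta/m$, and they sum to at most $2\Lambda\theta$ per block. The total cost is therefore at most $2L\Lambda^2\theta^2/m$.

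All the $A_z,B_z$ are now independent Poisson variables. It suffices to show that this Poisson chain has $p\ge\frac32p_0$ for large $\Lambda$, uniformly over all positive means with $V\ge V_+$ in each block. A large $m_0$ then gives claim 2.

*Step 3: likelihood ratios.* In each block, split off independent Poisson summands $A'_z,B'_z$ with means $(1-\tau)\lambda_z$ and $(1-\tau)\mu_z$. Let $T$ be expression (2) formed from $A',B'$.

Since $h_z\le\lambda_z$, the remainder of $A_z$ contains an independent Poisson summand of mean $\tau h_z$. Together, these summands consist of a $\mathrm{Poisson}(\tau V)$ number of independent points with law $\omega_z=h_z/V$. There is at least one such point except with probability $e^{-\tau V}$.

Thus the block's histogram is within distance $e^{-\tau V_+}$ of $T+\mathbf 1_Z$ plus an independent vector, where $Z\sim\omega$ is independent of $T$. We discard that vector, which cannot increase $p$.

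Subtract $\mathbf 1_{\mathsf s}+\mathbf 1_{\mathsf t}$ from the two vectors $T+\mathbf 1_Z+\mathbf 1_{\mathsf s}$ and $T+\mathbf 1_Z+\mathbf 1_{\mathsf t}$. The results are expression (2) evaluated at $(A',B'+\mathbf 1_Z)$ and at $(A'+\mathbf 1_Z,B')$. Relative to the law of $(A',B')$, these two pairs have densities
$$\ell^B=\sum_z\frac{\omega_zB'_z}{(1-\tau)\mu_z},\qquad \ell^A=\sum_z\frac{\omega_zA'_z}{(1-\tau)\lambda_z}.$$
By (S2) and data processing,
$$p\ \ge\ \mathbb E\min\Big\{\prod_{j=1}^L\ell^A_j,\ \prod_{j=1}^L\ell^B_j\Big\}-2Le^{-\tau V_+}.\tag{3}$$

*Step 4: the Gaussian limit.* The $2L$ factors in (3) are independent and have mean one. In each block,
$$\operatorname{Var}\ell^A+\operatorname{Var}\ell^B=\sum_z\frac{\omega_z^2}{(1-\tau)h_z}=\frac1{(1-\tau)V}\le\zeta .$$
Each coefficient of $A'_z$ or $B'_z$ is at most $\zeta$. The Poisson cumulant formula therefore bounds each fourth central moment by $\zeta^3+3\zeta^2$.

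Take any sequence of such chains with $\Lambda\to\infty$, so that $\zeta\to0$. Pass to a subsequence along which $\sum_j\operatorname{Var}\ell_j^A\to\sigma_A^2$ and $\sum_j\operatorname{Var}\ell_j^B\to\sigma_B^2$. Then $\sigma_A^2+\sigma_B^2\le\sigma^2$.

We now use the standard argument for local asymptotic normality [24]. For $\xi_j=\ell_j^A-1$ we have $\sum_j\mathbb E\xi_j^4\to0$. Hence $\sum_j\xi_j\Rightarrow\mathcal N(0,\sigma_A^2)$, while $\sum_j\xi_j^2\to\sigma_A^2$ and $\max_j|\xi_j|\to0$ in probability. Expanding the logarithm gives
$$\prod_j\ell_j^A\Rightarrow e^{\sigma_AG-\sigma_A^2/2}$$
with $G$ standard normal. The same holds, independently, for $B$.

The expected minimum of the two limits is the overlap of $\mathcal N((\sigma_A,0),I)$ and $\mathcal N((0,\sigma_B),I)$. It equals $2\Phi\big(-\frac12\sqrt{\sigma_A^2+\sigma_B^2}\big)\ge2p_0$. The last term of (3) tends to zero, so Fatou's lemma gives $\liminf p\ge2p_0$ along the subsequence. The sequence was arbitrary, so the required uniform bound follows. ∎

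### 3.3 Hardness of Privacy Amplification

We amplify the remaining gap by alternating series and parallel composition. This follows the pattern of Moore and Shannon's relay networks [21] and of statistical polarization [22].

**Proposition 5 (Reduction).** Take a game with $N$ edges, where $N$ is sufficiently large. Take integers $K,m\in[N^2,2^{N/4}]$ and a rational $q\in(0,1/(1+\theta)]$. We can construct an $\epsilon_0$-LDP protocol, in time polynomial in its size, with $Km\le n\le N^{10}Km$ users and at most $N^{10}K$ symbols. The number $n$ does not depend on $q$, and the following hold.

1. If the value is at least $\alpha$, then on some background the histogram determines user 1's message with error probability at most $2^{-N/2}$. Consequently
$$\delta_1(\epsilon)\ge q(\theta-e^\epsilon)-(1+e^\epsilon)2^{-N/2}.$$
2. If the value is at most $\beta$, then
$$\delta_1^\rho\big(16\theta q\sqrt{N/K}\big)\le2^{-N},\qquad \delta_i^\rho\Big(\frac{\theta^2N}{\rho'm}\Big)\le2^{-N}\quad\text{for all } i\ne1.$$

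*Proof.* *Construction.* Apply Lemma 4 with $Q=16000$, and put $\lceil36/p_0\rceil$ chains in parallel. By Lemma 2, the high-value case has data with $216\eta\le\frac12$. In the low-value case, $1-p\le\frac16$ for all admissible subsets and all data.

Replace this module by 72 parallel copies of a series of three copies of it. Lemma 2 shows that the bound $1-p\le\frac16$ is preserved and that the bound on $216\eta$ is squared. After $\lceil\log_2N\rceil$ such rounds, the high-value case has $\eta\le2^{-N}$. The module now has $O(N^8)$ blocks, and hence $O(N^9)$ groups and symbols.

Put $K$ copies of this module in parallel, and add user 1. This user sends $\mathsf t$ with probability $q$ on one distinguished data value and with probability $\theta q$ on the others. Otherwise the user sends $\mathsf s$. This is $\epsilon_0$-LDP because $q\le1/(1+\theta)$.

*High value.* The inner counts determine how many other users sent $\mathsf t$, except with probability $K2^{-N}\le2^{-N/2}$. Subtracting this number from the total count of $\mathsf t$ reveals user 1's message. The event that the decoded message is $\mathsf t$ gives the bound on $\delta_1$.

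*Low value.* By Hoeffding's inequality, the retained set $H$ fails to be admissible with probability at most $ne^{-2(\rho-\rho')^2m}\le e^{-N}$. Fix an admissible $H$.

For user 1, Lemma 1 supplies $C\ge K/2$ clones except with probability $e^{-2K/9}\le e^{-N}$. Reveal everything but the values of the clones and of $Z_1$. The only informative statistic is then $J=\mathrm{Bin}(C,\frac12)+\mathbb 1[Z_1=\mathsf t]$. If user 1 sends $\mathsf t$ with probability $y$, then
$$\Pr[J=j]=2^{-C-1}\binom{C+1}{j}\Big(1+(1-2y)\Big(1-\frac{2j}{C+1}\Big)\Big).$$
By Hoeffding's inequality, except with probability $2e^{-N}$,
$$\Big|1-\frac{2J}{C+1}\Big|\le\frac{\sqrt{2NC}+1}{C+1}\le4\sqrt{N/K}\le\frac12 .$$
On this event, the likelihood ratio between $y=q$ and $y=\theta q$ is at most $1+16\theta q\sqrt{N/K}$ in either direction. The exceptional probabilities total at most $4e^{-N}\le2^{-N}$.

For user $i\ne1$, discard all users except the retained part $G$ of $i$'s group. Let $h$ be a histogram of $G$ with $k$ inner messages. Suppose $i$ sent an inner symbol and $j\in G$ sent the terminal. Exchanging their messages preserves $h$ and changes the probability by a factor of at most $\theta$. Hence
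$$\Pr[Z_i\text{ inner}\mid h]\le\theta\Pr[Z_j\text{ inner}\mid h].$$
Summing over $j\in G$ gives $\Pr[Z_i\text{ inner}\mid h]\le\theta k/|G|$.

The probability of sending the terminal does not depend on the data. So for $x,x'$ differing at $i$,
$$\frac{\Pr_x[h]}{\Pr_{x'}[h]}=\mathbb E_{x'}\Big[\frac{R_i(Z_i\mid x_i)}{R_i(Z_i\mid x_i')}\,\Big|\,h\Big]\le1+\frac{\theta^2k}{\rho'm}.$$
Finally, $\Pr_x[k\ge N]\le(\Lambda\theta)^N/N!\le e^{-N}$. ∎

Call user 1 *exposed* if, on some background, the histogram determines that user's message with error probability at most $2^{-n^c}$.

**Theorem 1 (Inapproximability).** Fix $\rho\in(1/\kappa,1]$ and $0<\gamma<\min\{\epsilon_0,1/3\}$. There are $c>0$ and a finite data domain, binary if $\rho=1$, such that it is NP-hard to distinguish the two cases in each row below. In (a) and (b), user 1 runs binary randomized response.

| | No amplification | Strong amplification |
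|---|---|---|
| (a) | user 1 is exposed | $\delta_1^\rho(n^{-1/2+\gamma})\le2^{-n^c}$ |
| (b) | user 1 is exposed | $\delta_i^\rho(n^{-1/3+\gamma})\le2^{-n^c}$ for all $i$ |
| (c) | $\delta_1(\epsilon_0-\gamma)>1/n$ | $\delta_i^\rho(n^{-1+\gamma})\le2^{-n^c}$ for all $i$ |

*Proof.* Apply Proposition 5 with a large constant integer $d$ and the following parameters.

(a) Take $q=1/(1+\theta)$, $K=N^d$ and $m=N^2$. Then $n\le N^{d+12}$, and user 1's loss is $O(N^{(1-d)/2})$.

(b) Take $q=1/(1+\theta)$, $K=N^{2d}$ and $m=N^d$. Then $n\le N^{3d+10}$, and every loss is $O(N^{1-d})$.

(c) Take $K=N^2$, $m=N^d$ and $q=C/n$, where $C$ is a constant integer with $C(\theta-e^{\epsilon_0-\gamma})\ge2$. Then $n\le N^{d+12}$. User 1's loss is $O(1/n)$, and the other losses are $O(N^{1-d})$. In the high-value case, $\delta_1(\epsilon_0-\gamma)\ge2/n-(1+\theta)2^{-N/2}>1/n$.

The stated exponents follow when $d$ is large in terms of $\gamma$. We may take $c=1/(3d+13)$. ∎

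**The exponent in (a) is optimal.** Let user 1 run randomized response on $\{\mathsf s,\mathsf t\}$ in any crowd, and let $F$ count the other users who send $\mathsf t$. Since $\operatorname{Var}F\le n/4$, Chebyshev's inequality gives
$$d_{\rm TV}(F,F+1)\ge\max_j\Pr[F=j]\ge\frac1{4\sqrt n}.$$
Therefore
$$\frac{\tanh(\epsilon_0/2)}{4\sqrt n}\le\delta_1(0)\le\tanh(\epsilon_0/2).$$
So ignoring the shuffle altogether approximates $\delta_1(0)$ within a factor $4\sqrt n$. Since $\delta_1(0)\le\delta_1(\epsilon)+e^\epsilon-1$, part (a) shows that the factor $n^{1/2-\gamma}$ is NP-hard for every $\gamma>0$.

**Short proofs do not suffice either.** Unsatisfiable instances map to the amplified protocols. Unless $\mathrm{NP}=\mathrm{coNP}$, no sound proof system has polynomial-length proofs of even $\delta_1(\epsilon_0-\gamma)\le1/n$ for all protocols in the right column of (c).

**Short messages remain hard.** Start from a 3-SAT instance with $b$ variables and a game with $b\le N\le b^{O(1)}$ edges. In the proof of (c), take $m=\lceil2^{\sqrt b}\rceil$ instead. Then $n=2^{\Theta(\sqrt b)}$, and the alphabet has size $(\log n)^{O(1)}$. Under the exponential time hypothesis [25], problem (c), with $n^{-2}$ in place of $2^{-n^c}$, has no polynomial-time algorithm even for messages of $O(\log\log n)$ bits.

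### 3.4 The Best Efficient Bound

The hardness comes entirely from the maximum over backgrounds, as the next lemma shows. The permanent formula it uses is standard; see, for example, [14].

**Lemma 6 (Fixed data).** Let $P,P'$ be the histogram laws of two explicit lists of $n$ independent messages. Then $D_\epsilon(P\|P')$ can be estimated within additive error $\tau$, with high probability, in time polynomial in the input size and $1/\tau$.

*Proof.* If the message laws are $\nu_1,\dots,\nu_n$ and $h$ lists the symbols $z_1,\dots,z_n$, then
$$P(h)=\frac{\operatorname{per}\big(\nu_j(z_l)\big)_{j,l}}{\prod_zh(z)!}.$$
Also $D_\epsilon(P\|P')=\mathbb E_{h\sim P}\big(1-e^\epsilon P'(h)/P(h)\big)_+$.

By Fact C, we can approximate each ratio within relative error $\tau/4$. This changes the integrand by at most $\tau/2$. The integrand lies in $[0,1]$, so averaging $O(\tau^{-2})$ samples suffices. Repetition makes all failure probabilities small. ∎

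**Theorem 2 (Limit of efficient accounting).** For $\epsilon_0$-LDP protocols:

1. There is a sound, $e^{-\epsilon_0}$-complete accountant.
2. For any $\rho\in\big(4/(3+\cosh\epsilon_0),\,1\big]$, there is no sound, $\rho$-complete accountant unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Proof.* For part 1 we use the blanket of [4], separately for each user. Let $\nu=(\nu_j)_{j\ne i}$ be sub-probability vectors. Consider the crowd in which user $j$ sends $z$ with probability $\nu_j(z)$, and otherwise sends a private symbol $\bot_j$. Let $\Delta(\nu)$ be the largest divergence $D_\epsilon$ over pairs of data values for user $i$.

If $\nu\le\nu'$, the experiment for $\nu'$ is a post-processing of the experiment for $\nu$. Indeed, replace $\bot_j$ by $z$ with probability $(\nu_j'(z)-\nu_j(z))/(1-\|\nu_j\|_1)$. So $\Delta(\nu')\le\Delta(\nu)$.

Put $b_j(z)=\min_xR_j(z\mid x)$ and $\rho=e^{-\epsilon_0}$. For every background,
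$$\rho R_j(\cdot\mid x_j)\le b_j\le R_j(\cdot\mid x_j).$$
The vectors on the left describe the experiment in Definition 2, because the private symbols reveal exactly $H$. Therefore
$$\delta_i(\epsilon)\le\Delta(b)\le\delta_i^\rho(\epsilon).$$
Estimate $\Delta(b)$ within $\delta/5$ by applying Lemma 6 to each pair of data values. Accept if the estimate is at most $3\delta/4$.

For part 2, run the accountant on the protocols of Theorem 1(a), with $i=1$, $e^\epsilon=(1+\theta)/2$ and $\delta=(\theta-1)/(4(\theta+1))$. In the exposed case, Proposition 5 gives $\delta_1(\epsilon)\ge2\delta-o(1)>\delta$. In the amplified case, $\delta_1^\rho(\epsilon)\le2^{-n^c}\le\delta/2$ for large $n$. The accountant would distinguish the two cases in polynomial time. ∎

The proof of part 1 also works when user $j$ is retained with their own probability $e^{-\epsilon_j}$. Part 2 holds even if the accountant only has to certify constant $\epsilon$ and $\delta$ for users who actually enjoy $(n^{-1/2+\gamma},2^{-n^c})$-privacy.

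## 4 Numerical Results

The table evaluates the two closed-form thresholds of Theorem 2. Their ratio is always below 8.

| $\epsilon_0$ | 0.5 | 1 | 2 | 3 | 5 |
|---|---|---|---|---|---|
| Efficient for $\rho$ up to | 0.607 | 0.368 | 0.135 | 0.0498 | 0.00674 |
| NP-hard for $\rho$ above | 0.969 | 0.880 | 0.592 | 0.306 | 0.0518 |
| Ratio | 1.60 | 2.39 | 4.37 | 6.15 | 7.69 |

For example, take $\epsilon_0=3$. A polynomial-time analysis can certify any guarantee that survives when 4.9% of the crowd is honest. It is NP-hard to certify all those that survive when 31% is honest.

## 5 Conclusion

For general personalized randomizers, the privacy gained by shuffling is NP-hard to approximate, and the blanket uses the crowd as well as any efficient method can, up to a factor of 8. Any larger general improvement must use the structure of particular mechanisms. We have not determined the exact threshold between $e^{-\epsilon_0}$ and $4/(3+\cosh\epsilon_0)$, nor whether the exponent $1/3$ in Theorem 1(b) is optimal.

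## References

[1] Y. Liu, Y. Liu, L. Xiong, Y. Gu, H. Chen. Enhanced privacy bound for shuffle model with personalized privacy. arXiv:2407.18157, 2024.

[2] A. Bittau et al. Prochlo: Strong privacy for analytics in the crowd. SOSP, 2017.

[3] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, A. Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. SODA, 2019.

[4] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO, 2019.

[5] V. Feldman, A. McMillan, K. Talwar. Hiding among the clones. FOCS, 2021.

[6] Y. Liu, S. Zhao, L. Xiong, Y. Liu, H. Chen. Echo of neighbors: Privacy amplification for personalized private federated learning with shuffle model. AAAI, 2023.

[7] E Chen, Y. Cao, Y. Ge. A generalized shuffle framework for privacy amplification. AAAI, 2024.

[8] P. Su, H. Cheng, P. Wang. A unified framework and efficient computation for privacy amplification via shuffling. arXiv:2504.07414, 2025.

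[9] S. Takagi, S. P. Liew. Analysis of shuffling beyond pure local differential privacy. arXiv:2601.19154, 2026.

[10] A. Koskela, M. Heikkilä, A. Honkela. Tight accounting in the shuffle model of differential privacy. arXiv:2106.00477, 2021.

[11] J. Murtagh, S. Vadhan. The complexity of computing the optimal composition of differential privacy. TCC, 2016.

[12] M. Gaboardi, K. Nissim, D. Purser. The complexity of verifying loop-free programs as differentially private. ICALP, 2020.

[13] V. Balcer, A. Cheu, M. Joseph, J. Mao. Connecting robust shuffle privacy and pan-privacy. SODA, 2021.

[14] Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

[15] M. Jerrum, A. Sinclair, E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. J. ACM, 2004.

[16] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. J. ACM, 1998.

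[17] R. Raz. A parallel repetition theorem. SIAM J. Comput., 1998.

[18] J. Håstad. Some optimal inapproximability results. J. ACM, 2001.

[19] J. Mineka. A criterion for tail events for sums of independent random variables. Z. Wahrscheinlichkeitstheorie verw. Gebiete, 1973.

[20] L. Mattner, B. Roos. A shorter proof of Kanter's Bessel function concentration bound. Probab. Theory Related Fields, 2007.

[21] E. F. Moore, C. E. Shannon. Reliable circuits using less reliable relays. J. Franklin Inst., 1956.

[22] A. Sahai, S. Vadhan. A complete problem for statistical zero knowledge. J. ACM, 2003.

[23] C. Lund, M. Yannakakis. On the hardness of approximating minimization problems. J. ACM, 1994.

[24] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[25] R. Impagliazzo, R. Paturi. On the complexity of k-SAT. J. Comput. Syst. Sci., 2001.
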